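# The Tracker Gain Is a Temperature: A Sharp Threshold in Gradient Tracking based Decentralized Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gradient Tracking Decentralized Unadjusted Langevin Algorithm (GT-DULA) mixes samples with a gain $\beta$ and gradient estimates with a second gain $\gamma$. Its existing analysis assumes $\gamma\le\beta$, and the resulting bounds on the samples do not involve $\gamma$. This paper asks what $\gamma$ does to the samples. We show that $\gamma/\beta$ acts as a temperature and that $\gamma=\beta$ is a sharp threshold. Across a network bottleneck, the stationary law converges to an explicit mixture of tilted local posteriors, weighted by their partition function raised to the power $-\beta/\gamma$. No convexity is needed. For logistic regression with a vague prior, the moments of this law stay bounded exactly below order $1+\beta/\gamma$, so its variance diverges for $\gamma\ge\beta$. For Gaussian models we obtain identities that are exact at finite step sizes. They show that, in a natural quadratic loss, tracking improves on the untracked algorithm on every network if and only if $\gamma\le\beta$.

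**Keywords:** decentralized Bayesian learning, gradient tracking, Langevin algorithm, data heterogeneity, stationary distribution

## 1. Introduction

When data are spread over a network and cannot be pooled, agents can sample a common posterior by combining local Langevin steps with averaging over their neighbors. With a constant step size, the resulting algorithm, DULA, is biased because each agent is pulled toward its own data. Gradient tracking removes this pull in optimization. Bhar et al. (2025) brought it to sampling in the form of GT-DULA.

GT-DULA has a separate mixing gain $\gamma$ for the tracker. Bhar et al. impose $\gamma\le\beta$ as a technical condition. Their consensus and KL bounds are free of $\gamma$, their gradient error bound improves as $\gamma$ grows, and their classification experiment uses $\gamma=\beta$. This suggests that a faster tracker costs nothing. We ask whether that is true, and whether the condition $\gamma\le\beta$ reflects a real property of the algorithm.

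The condition turns out to be sharp. The tracker cannot distinguish a gradient difference caused by the data from one caused by the injected noise. It removes the heterogeneity in the data and replaces it with a fluctuating heterogeneity of its own, whose size is set by $\gamma/\beta$.

### 1.1. Related Work

Decentralized Langevin methods were analyzed by Parayil et al. (2020) and Gürbüzbalaban et al. (2021). Bias-corrected versions appear in Gürbüzbalaban et al. (2024), Bhar et al. (2025) and Bajwa et al. (2025). On a static graph, the DIGing-SGLD method of the last paper is the case $\gamma=\beta$. These works prove upper bounds that are informative when the step size is small relative to the spectral gap.

Gradient tracking comes from optimization (Di Lorenzo and Scutari, 2016; Nedić et al., 2017). Alghunaim et al. (2026) give its sharp spectral dependence under gradient noise, with an exact steady state for two identical quadratics. Versini et al. (2026) expand the stationary law of decentralized SGD in the step size. In those works the noise enters through the gradient, whereas Langevin noise is added to the sample alone. Langevin methods with a dual variable are studied by Chamon et al. (2024) and Burger et al. (2024).

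Several of our tools are borrowed. The Lyapunov function is of the primal-dual type in Alghunaim and Sayed (2020). The limit theorem uses the averaging method for martingale problems (Kurtz, 1992). Averaging consecutive iterates to remove the Gaussian discretization error is the linear case of Leimkuhler and Matthews (2013). Laws involving a power of a partition function are known in statistical physics as partial annealing (Penney et al., 1993), including negative powers (Dotsenko et al., 1994); see Alberici et al. (2024) for a rigorous treatment. There the slow variable is given its own heat bath. The tracker has none, and its temperature arises from the two gains.

### 1.2. Contribution

To our knowledge, this is the first description of the stationary law of a gradient tracking sampler when the network is slow relative to the Langevin dynamics. We first prove a consensus bound with no condition linking the step size to the spectral gap (Theorem 1). We then identify the law across a bottleneck, allowing non-convex energies and mini-batches (Theorem 2), and find its exact moment threshold (Theorem 3).

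For Gaussian models with arbitrary local precisions, we compare GT-DULA with DULA by an identity valid on every graph. We also show that exchanging $\beta$ and $\gamma$ rescales the whole covariance error by their ratio (Theorem 4). On large rings with sorted data, the choice $\gamma=\beta$ doubles the excess variance of DULA (Corollary 5).

## 2. Problem Formulation

There are $n\ge2$ agents. Agent $i$ has an energy $E_i:\mathbb R^{d_w}\to\mathbb R$, equal to its negative log-likelihood plus $1/n$ of the negative log-prior. The target is $p^*\propto\exp(-\sum_iE_i)$, and $w^*$ denotes a minimizer of $\sum_iE_i$.

The graph has edge weights $\omega_{ij}$ and Laplacian eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Vectors are stacked over agents, and $\mathcal L$ is the Laplacian acting on $\mathbb R^{nd_w}$. Let $\Pi$ be the orthogonal projector onto $\{w:\sum_iw_i=0\}$. The average sample is $\bar w=\frac1n\sum_iw_i$ and the consensus error is $\tilde w=\Pi w$.

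Put $\mathcal W_\beta=I-\beta\mathcal L$, $\mathcal W_\gamma=I-\gamma\mathcal L$ and $h=\alpha n$, where $\alpha$ is the gradient step size. GT-DULA is

$$w_{k+1}=\mathcal W_\beta w_k-hd_k+\sqrt{2h}\,v_k,\qquad d_{k+1}=\mathcal W_\gamma d_k+g_{k+1}-g_k,\qquad d_0=g_0. \tag{1}$$

Here the $v_k$ are independent standard Gaussian vectors. The vector $g_k$ is a mini-batch estimate of $\nabla\mathbf E(w_k)$, where $\mathbf E(w)=\sum_iE_i(w_i)$. Setting $\gamma=0$ gives $d_k=g_k$, which is DULA. Unless DULA is named, we take $\beta,\gamma>0$.

## 3. Methodology

Define

$$\theta=\gamma/\beta,\qquad A=\beta\mathcal L/h,\qquad z_k=d_k-g_k .$$

Then $z_k\in\operatorname{range}\Pi$, and (1) becomes the Markov chain

$$w_{k+1}=w_k-h(Aw_k+g_k+z_k)+\sqrt{2h}\,v_k,\qquad z_{k+1}=z_k-h\theta A(g_k+z_k). \tag{2}$$

Thus agent $i$ takes Langevin steps for the tilted energy $E_i+\langle z_i,\cdot\rangle$, and the tilts sum to zero. Combining the two updates eliminates the gradient:

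$$z_{k+1}-\theta Aw_{k+1}=z_k-\theta Aw_k+h\theta A^2w_k-\theta\sqrt{2h}\,Av_k. \tag{3}$$

The drift in (3) is proportional to $\theta$ and the noise variance to $\theta^2$. Their ratio is the source of the temperature.

To describe the resulting law, partition the agents into communities $\mathcal C_1,\dots,\mathcal C_K$ with $K\ge2$. Let $U_a=\sum_{i\in\mathcal C_a}E_i$ and $U(x)=\sum_aU_a(x_a)$ for $x\in\mathbb R^{Kd_w}$. Let $\mathcal T=\{t\in\mathbb R^{Kd_w}:\sum_at_a=0\}$. Define a law $\pi_\theta$ on $\mathbb R^{Kd_w}\times\mathcal T$ by

$$Z(t)=\int e^{-U(x)-\langle t,x\rangle}dx,\qquad \pi_\theta(t)\propto Z(t)^{-1/\theta},\qquad \pi_\theta(x\mid t)=\frac{e^{-U(x)-\langle t,x\rangle}}{Z(t)}. \tag{4}$$

Given $t$, the communities draw independently from their tilted posteriors. The tilt has the Gibbs law of the convex function $\log Z$ at temperature $\theta$. We identify $x$ with the stacked vector that has $w_i=x_a$ for $i\in\mathcal C_a$.

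## 4. Theoretical Results

We use the following assumptions.

**Assumption 1** *At each step, agent $i$ draws its gradient map $g_i(\cdot)$ from a fixed distribution on finitely many maps, independently of all other randomness. It satisfies $\mathbb E\,g_i(x)=\nabla E_i(x)$ and $\mathbb E\|g_i(x)-g_i(x')\|^2\le L^2\|x-x'\|^2$.*

**Assumption 2** *The graph is undirected and connected.*

**Assumption 3** *There are $\mu>0$ and $b\ge0$ such that $\langle\nabla E_i(x)-\nabla E_i(x'),x-x'\rangle\ge\mu\|x-x'\|^2-b$ for all $i,x,x'$.*

Assumption 1 holds for mini-batches under the Lipschitz assumption of Bhar et al. (2025). Assumption 3 concerns each agent, whereas their log-Sobolev assumption concerns only $p^*$. It allows multimodal energies, such as a Gaussian prior with any log-likelihood of bounded gradient. We write $\sigma^2=\frac1n\sum_i\mathbb E\|g_i(w^*)-\nabla E_i(w^*)\|^2$.

**Condition 1** $h\le\mu/(4L^2)$ *and* $(\beta+\gamma)\lambda_n\le1/2$.

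This condition is symmetric in $\beta,\gamma$ and does not involve $\lambda_2$.

To define a bottleneck, let $\mathcal X$ be the space of stacked vectors that are constant on each community. Write $A=A_{\rm in}+A_{\rm out}$ for the contributions of the edges within and between communities.

**Condition 2** *The energies, mini-batch scheme, partition and ratio $\theta$ are fixed. The step sizes and edge weights vary along a sequence satisfying Condition 1, such that*

- *$h\to0$ and $\|A_{\rm out}\|\to0$;*
- *$\langle w,A_{\rm in}w\rangle\ge\kappa\operatorname{dist}(w,\mathcal X)^2$ for all $w$, with $\kappa\to\infty$;*
- *$\lambda_K/\lambda_2$ stays bounded.*

One example is a set of connected communities joined by edges of weight $\omega$, with $\beta,\gamma$ fixed and $\omega\ll h\ll1$. Another is any fixed graph with $K=n$ and $\beta\ll h\ll1$. All proofs are in the Appendix.

### 4.1. Consensus of the samples

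**Theorem 1** *Suppose that Assumptions 1–3 and Condition 1 hold. From any deterministic start, the time-averaged laws of the chain (2) are tight and their limit points are stationary. With $c_0=(1+\theta)d_w+b+2h\sigma^2$, every stationary law satisfies*

$$\mathbb E\|w-\mathbf 1\otimes w^*\|^2\le\frac{2nc_0}{\mu},\qquad \mathbb E\|\tilde w\|^2\le\frac{2hnc_0}{h\mu+\frac34(\beta+\gamma)\lambda_2}. \tag{5}$$

The consensus bound of Bhar et al. (2025), which does not use Assumption 3, is of order $hnd_w/(\beta\lambda_2)^2$ and requires $2hL<\beta\lambda_2$. The bound (5) has one power of the gap and stays finite as the gap closes.

### 4.2. Limit of the stationary law

**Theorem 2** *Suppose that Assumptions 1–3 and Condition 2 hold. Choose any stationary law for each term of the sequence, and put $t_a=\sum_{i\in\mathcal C_a}z_i$. Then $(w,t)$ converges in distribution to $\pi_\theta$, and the law of $w$ converges in 2-Wasserstein distance. For DULA, $w$ converges in distribution to the law proportional to $e^{-U(x)}$.*

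The limit depends on the tuning only through $\gamma/\beta$. Although the links between communities become arbitrarily weak, GT-DULA does not approach the behavior of disconnected communities, as DULA does.

### 4.3. Tails of the limit law

Suppose that each agent has a convex negative log-likelihood and that the prior is $\mathcal N(0,\tau^2I)$ with $\tau\ge1$. Then

$$U_a(x_a)=\ell_a(x_a)+\frac{|\mathcal C_a|}{2n\tau^2}\|x_a\|^2$$

with $\ell_a$ convex, and Assumption 3 holds. Call $\ell_a$ *polyhedral at infinity* if it differs by a bounded function from a maximum of finitely many linear functions.

**Theorem 3** *In this setting, suppose that Assumption 1 holds and each $e^{-\ell_a}$ is integrable. Fix $\theta=\gamma/\beta$ and $s\ge1$, and take expectations under $\pi_\theta$.*

*(a) If $s<1+\beta/\gamma$, then $\sup_{\tau\ge1}\mathbb E\|x\|^s<\infty$.*

*(b) If $K\ge3$ and each $\ell_a$ is polyhedral at infinity, then as $\tau\to\infty$,*

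$$\mathbb E\|\tilde w\|^s\;\asymp\;\mathbb E\|\bar w-\mathbb E\bar w\|^s\;\asymp\;\Phi_s(\tau):=\int_1^\tau r^{\,s-2-\beta/\gamma}\,dr, \tag{6}$$

*with constants independent of $\tau$.*

For $s=2$, the order in (6) is $1$ if $\gamma<\beta$, $\log\tau$ if $\gamma=\beta$, and $\tau^{1-\beta/\gamma}$ if $\gamma>\beta$. The true posterior and the DULA limit have exponential tails uniformly in $\tau$, so the growth is caused by the tracker. By Theorem 2, these variances are limits of stationary variances of the algorithm itself.

### 4.4. Exact identities for Gaussian models

Let $E_i(x)=\frac12\langle x-m_i,H_i(x-m_i)\rangle$ with $\mu I\preceq H_i\preceq LI$, and use full gradients. Write $H=\operatorname{diag}(H_i)$. The posterior covariance is $\Sigma^*=(\sum_iH_i)^{-1}$. If all agents held the same posterior sample, their joint covariance would be $\mathbf\Sigma^*=\mathbf 1\mathbf 1^\top\otimes\Sigma^*$.

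We evaluate both algorithms at the midpoint $\check w=(w_k+w_{k+1})/2$ in stationarity. For a single agent this has exactly the posterior law, so it isolates the error due to the network. Let $\Sigma_{\beta,\gamma}=\operatorname{Cov}(\check w)$. We apply to both algorithms the same loss

$$\mathrm{Err}=\mathbb E\Big[\sum_i\langle\check w_i-w^*,H_i(\check w_i-w^*)\rangle+\frac1h\langle\check w,(I-\mathcal W_\beta\mathcal W_\gamma)\check w\rangle\Big]. \tag{7}$$

The first term measures distance from the posterior mean in the local precisions. The second measures disagreement.

**Theorem 4** *Under Assumption 2 and Condition 1, GT-DULA has a unique stationary law, and every agent has mean $w^*$.*

*(a) Suppose the data follow the model, so that $m_i\sim\mathcal N(w^0,H_i^{-1})$ independently for some $w^0$. Run DULA with the same $h$ and $\beta$. With $N=\Pi(I+A^{1/2}H^{-1}A^{1/2})^{-1}$,*

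$$\mathbb E_m[\mathrm{Err}_{\rm DULA}]-\mathrm{Err}_{\rm GT}=\operatorname{tr}N-\frac\gamma\beta\operatorname{tr}(\mathcal W_\beta N^2). \tag{8}$$

*If $\gamma\le\beta$, this is positive on every graph. Under Condition 2 it tends to $(1-\gamma/\beta)(K-1)d_w$, which is negative if $\gamma>\beta$.*

*(b) For all data,*

$$\Sigma_{\beta,\gamma}-\mathbf\Sigma^*=\frac\gamma\beta\,\big(\Sigma_{\gamma,\beta}-\mathbf\Sigma^*\big). \tag{9}$$

Exchanging $\beta$ and $\gamma$ does not change the rates at which transients decay, because the left side of (20) below is symmetric in the gains. Hence any choice $\gamma>\beta$ is dominated by its exchange, which shrinks every entry of the covariance error by the factor $\beta/\gamma$.

The temperature also appears in large unweighted networks at fixed step sizes. Define

$$G=\frac1{n^2}\sum_iH_i^{-1}-\Sigma^*\succeq0,\qquad \chi^2=\frac{\beta+\gamma}{n}\sum_{\{i,j\}}\omega_{ij}\|hH_i-hH_j\|^2 .$$

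The matrix $G$ is the excess covariance of the average when the agents do not communicate at all.

**Corollary 5** *Under the hypotheses of Theorem 4, and also for $\gamma=0$,*

$$\operatorname{Cov}\Big(\frac1n\sum_i\check w_i\Big)=\Sigma^*+\Big(1+\frac\gamma\beta\Big)(G+\mathcal R),\qquad\|\mathcal R\|\le\frac{12\,h\chi}{n(h\mu)^3}. \tag{10}$$

### 4.5. Comparison with DULA and Discussion

The table collects the results for the three ranges of $\gamma$.

| | DULA | $0<\gamma<\beta$ | $\gamma=\beta$ | $\gamma>\beta$ |
|---|---|---|---|---|
| Gaussian mean | biased in general | exact | exact | exact |
| Loss (7) relative to DULA | – | always smaller | smaller, but the gap vanishes at a bottleneck | larger at a bottleneck |
| Leading excess covariance in (10) | $G$ | between $G$ and $2G$ | $2G$ | above $2G$ |
| Variance in Theorem 3(b) | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\log\tau)$ | $\Theta(\tau^{1-\beta/\gamma})$ |

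Using one mixing matrix for both samples and trackers places the algorithm exactly at the critical point. A smaller $\gamma$ keeps the correction of the mean and lowers the temperature. The price is a slower tracker: the contraction rate in the proof of Theorem 1 is $\min\{h\mu,\beta\gamma\lambda_2^2\}$.

These results have limits. Theorem 2 gives no rate. Theorem 3 takes the bottleneck limit before the prior becomes vague, so part (a) is not a bound over all graphs. Theorem 4(a) concerns the particular loss (7). Finally, neither algorithm samples $p^*$ accurately across a severe bottleneck, and our results describe the error each one makes there.

## 5. Examples

The values below come from the formulas above and are not simulation results.

### 5.1. Gaussian Problem

Let community $a$ have precision $H_a$ and mean $m_a$. The tilt replaces its sufficient statistic $H_am_a$ by $y_a=H_am_a-t_a$. By (4), $y$ has density proportional to

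$$\exp\Big(-\frac1{2\theta}\sum_a\langle y_a,H_a^{-1}y_a\rangle\Big)\quad\text{on}\quad\sum_ay_a=\sum_aH_am_a .$$

At $\theta=1$, this is the law of the sufficient statistics of a fresh dataset, conditioned on having the same global posterior. So at $\gamma=\beta$ the tracker in effect keeps redrawing the split of the data. This explains the break-even point in (8).

Next take a ring of five equal arcs, with a flat prior and equally many scalar observations per agent. Give the arcs the noise levels $\varsigma\in\{10,5,16,2,18\}$ used by Bhar et al. (2025). Keep $h,\beta,\gamma$ fixed and let $n$ grow. Only five edges contribute to $\chi$, so $\chi=O(n^{-1/2})$. By (10), the variance of the average divided by the posterior variance tends to

$$1+(1+\theta)\big(\overline{\varsigma^2}\;\overline{\varsigma^{-2}}-1\big)\approx1+7.71(1+\theta),$$

where bars denote averages over the arcs. This is $8.7$ for DULA, $9.5$ for $\gamma=\beta/10$, and $16.4$ for $\gamma=\beta$.

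### 5.2. Multi-class Classification

In multinomial logistic regression with a reference class, each loss is a log-sum-exp of linear functions and so is polyhedral at infinity. Moreover, $e^{-\ell_a}$ is integrable when no nonzero parameter weakly separates the data of community $a$. Theorem 3(b) therefore applies to every such dataset with at least three communities.

The exponent is easy to see with two classes, an intercept only and a flat prior. If community $a$ has $k_a$ successes in $M_a$ trials, its factor in $Z$ is the beta function $\mathrm B(y_a,M_a-y_a)$, with $y_a=k_a-t_a$. The tracker thus moves fractional successes between communities. A community is left with $y\approx0$ successes with density of order $y^{\beta/\gamma}$, and its sample then has size about $1/y$. The $s$-th moment is finite exactly when $\int_0^1y^{\beta/\gamma-s}dy$ is.

## 6. Conclusions

The ratio $\gamma/\beta$ in GT-DULA is the temperature at which the tracker re-randomizes the heterogeneity it removes. The value $\gamma=\beta$ is the break-even point against DULA in Gaussian models. It is also the point at which the variance in logistic regression stops being bounded uniformly in the prior. Both facts favor taking $\gamma$ strictly below $\beta$ on poorly connected networks. Whether Theorem 3(a) holds uniformly over all coupling strengths remains open.

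## References

D. Alberici, N. Macris, and E. Mingione. On the convergence to the non-equilibrium steady state of a Langevin dynamics with widely separated time scales and different temperatures. *Annales Henri Poincaré*, 2024.

S. A. Alghunaim and A. H. Sayed. Linear convergence of primal-dual gradient methods and their performance in distributed optimization. *Automatica*, 117, 2020.

S. A. Alghunaim, H. Cai, and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

W. U. Bajwa, M. Gürbüzbalaban, M. A. Kutbay, L. Zhu, and M. Zulqarnain. DIGing-SGLD: Decentralized and scalable Langevin sampling over time-varying networks. arXiv:2511.12836, 2025.

K. Bhar, H. Bai, J. George, and C. Busart. Scalability enhancement and data-heterogeneity awareness in gradient tracking based decentralized Bayesian learning. *Learning for Dynamics and Control*, 2025.

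C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

M. Burger, M. J. Ehrhardt, L. Kuger, and L. Weigand. Analysis of primal-dual Langevin algorithms. arXiv:2405.18098, 2024.

L. F. O. Chamon, M. R. Karimi, and A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. arXiv:2411.00568, 2024.

P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Transactions on Signal and Information Processing over Networks*, 2(2), 2016.

V. Dotsenko, S. Franz, and M. Mézard. Partial annealing and overfrustration in disordered systems. *Journal of Physics A*, 27, 1994.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

M. Gürbüzbalaban, X. Gao, Y. Hu, and L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. *Journal of Machine Learning Research*, 22, 2021.

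M. Gürbüzbalaban, M. R. Islam, X. Wang, and L. Zhu. Generalized EXTRA stochastic gradient Langevin dynamics. arXiv preprint, 2024.

T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*. Springer, 1992.

B. Leimkuhler and C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Applied Mathematics Research eXpress*, 2013.

A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

A. Parayil, H. Bai, J. George, and P. Gurram. Decentralized Langevin dynamics for Bayesian learning. *Advances in Neural Information Processing Systems*, 33, 2020.

R. W. Penney, A. C. C. Coolen, and D. Sherrington. Coupled dynamics of fast spins and slow interactions in neural networks and spin systems. *Journal of Physics A*, 26, 1993.

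L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

# Appendix

A prime denotes the next iterate, and $\xi=\sqrt{2h}\,v$. Put

$$B=\beta\mathcal L,\qquad\Gamma=(\beta+\gamma)\mathcal L,\qquad D=I-\mathcal W_\beta\mathcal W_\gamma=\Gamma-\theta B^2 .$$

Condition 1 gives $\theta B^2\preceq\Gamma^2/4\preceq\Gamma/8$ and $0\preceq D\preceq\Gamma\preceq I/2$. We write $\mathbb E_t$ for expectation under $\pi_\theta(\cdot\mid t)$.

*Centering* means replacing $E_i(x)$ by $E_i(w^*+x)-\langle\nabla E_i(w^*),x\rangle$, $w_i$ by $w_i-w^*$, and $z_i$ by $z_i+\nabla E_i(w^*)$. This preserves (2), the assumptions and the constraint $\sum_iz_i=0$. It multiplies $Z$ by $\exp\langle\sum_at_a,w^*\rangle=1$, so it also preserves (4). After centering, $w^*=0$ and $\nabla\mathbf E(0)=0$.

## Proof of Theorem 1

Center the problem. Define $p=\theta^{-1}hB^+z-(\Pi-B)w\in\operatorname{range}\Pi$, where $B^+$ is the pseudoinverse. Substitution in (2) gives

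$$w'=(I-D)w-hg-\theta Bp+\xi,\qquad p'=p+Bw'-\Pi\xi. \tag{11}$$

The quadratic form $V(w,p)=\|w\|^2-\theta\|Bw\|^2+\theta\|p\|^2$ is positive definite. Let $(w^+,p^+)$ be the update (11) with $\xi=0$. Then

$$V(w^+,p^+)=\|w^+\|^2+2\theta\langle Bp,w^+\rangle+\theta\|p\|^2=\|w-Dw-hg\|^2+\theta\|p\|^2-\|\theta Bp\|^2 .$$

The noise adds the independent vector $(\xi,(B-\Pi)\xi)$, which raises the expectation of $V$ by $2h\operatorname{tr}(I+\theta\Pi-2\theta B)$. Also,

$$\|w-Dw-hg\|^2-\|w\|^2+\theta\|Bw\|^2\le\langle w,(-2D+2D^2+\theta B^2)w\rangle-2h\langle w,g\rangle+2h^2\|g\|^2,$$

and $-2D+2D^2+\theta B^2\preceq-\Gamma+2\theta B^2\preceq-\frac34\Gamma$.

The same calculation applies after multiplying (11) by any spectral projector $P$ of $\mathcal L$. With $V_P=V(Pw,Pp)$ and expectations conditional on $(w,p)$, we get

$$\mathbb EV_P'-V_P\le-\tfrac34\langle Pw,\Gamma Pw\rangle-\|\theta BPp\|^2-2h\langle Pw,\nabla\mathbf E(w)\rangle+2h^2\mathbb E\|g\|^2+2h\operatorname{tr}(P+\theta P\Pi). \tag{12}$$

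The assumptions give $\mathbb E\|g\|^2\le2L^2\|w\|^2+2n\sigma^2$ and $\langle w,\nabla\mathbf E(w)\rangle\ge\mu\|w\|^2-nb$. Taking $P=I$ and using $4hL^2\le\mu$ yields

$$\mathbb EV'-V\le-h\mu\|w\|^2-\tfrac34\langle w,\Gamma w\rangle-\|\theta Bp\|^2+2hnc_0. \tag{13}$$

Hence $\mathbb EV'\le(1-\rho)V+2hnc_0$, with $\rho=\min\{h\mu,\beta\gamma\lambda_2^2\}$. The time-averaged laws are therefore tight. The chain is Feller, so their limit points are stationary.

For any stationary law and any $M,k$, Jensen's inequality gives

$$\mathbb E\min\{V,M\}\le\mathbb E\min\{(1-\rho)^kV+2hnc_0/\rho,\;M\}.$$

Letting $k\to\infty$ and then $M\to\infty$ shows that $\mathbb EV<\infty$. Integrating (13) now gives (5). ∎

## Proof of Theorem 2

Center the problem. All expectations are stationary, and $C$ is uniform along the sequence.

**Step 1: compactness.** On an eigenspace of $\mathcal L$ with eigenvalue $\lambda>0$, (2) reads $z_\lambda'=(1-\gamma\lambda)z_\lambda-\gamma\lambda g_\lambda$. Stationarity and the triangle inequality in $L^2$ give $\mathbb E\|z_\lambda\|^2\le\mathbb E\|g_\lambda\|^2$. Together with (13), this shows that

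$$\mathbb E\|w\|^2+\mathbb E\|g\|^2+\mathbb E\|z\|^2+\mathbb E\langle w,Aw\rangle\le C. \tag{14}$$

Let $P$ be the spectral projector for $\lambda_1,\dots,\lambda_K$. By the min-max principle,

$$\epsilon:=\|AP\|\le\|A_{\rm out}\|\to0,\qquad A\succeq\kappa(I-P).$$

For a fixed $x\in\mathcal X$ we have $\langle x,Ax\rangle\to0$, so $(I-P)x\to0$. Since the ranks agree, $P$ converges to the projector $P_{\mathcal X}$ onto $\mathcal X$. By (14), $\mathbb E\|(I-P)w\|^2\to0$.

Put $u=P(z-\theta Aw)$ and $\mathcal X_0=\mathcal X\cap\operatorname{range}\Pi$. It suffices to identify the limit along any subsequence on which $(w,z)$ converges in law and $A^2P/\epsilon^2$ converges to a matrix $Q$. In the limit, $w\in\mathcal X$ and $u=P_{\mathcal X}z\in\mathcal X_0$. Since $\lambda_K/\lambda_2$ is bounded, $Q$ is positive definite on $\mathcal X_0$, and it vanishes on the orthogonal complement.

On $\mathcal X\times\mathcal X_0$, the pair $(w,u)$ corresponds linearly to $(x,t)$, with $\mathbf E(w)=U(x)$ and $\langle u,w\rangle=\langle t,x\rangle$. We may therefore regard $Z$ as a function of $u$.

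**Step 2: a Taylor estimate.** Suppose that $X+a+\zeta$ has the same law as $X$, where $\zeta$ is centered and independent of $(X,a)$. For $\varphi\in C_c^\infty$, the second-order Taylor remainder is at most a constant times $\min\{\|a+\zeta\|^2,\|a+\zeta\|^3\}\le4\|a\|^2+8\|\zeta\|^3$. Thus

$$\Big|\mathbb E\big[\langle\nabla\varphi(X),a\rangle+\tfrac12\langle\zeta,\nabla^2\varphi(X)\zeta\rangle\big]\Big|\le C_\varphi\big(\mathbb E\|a\|^2+\mathbb E\|\zeta\|^3\big). \tag{15}$$

In both applications below, the integrands grow at most linearly, so (14) justifies passing to the limit.

**Step 3: the samples given the tilt.** Apply (15) to $X=(Pw,u)$, using (2) and (3), and divide by $h$. The error is $O(\sqrt h)$, and all terms containing $AP$ vanish. The limit law therefore satisfies

$$\mathbb E\big[\operatorname{tr}(P_{\mathcal X}\nabla_w^2\varphi)-\langle P_{\mathcal X}\nabla\mathbf E(w)+u,\nabla_w\varphi\rangle\big]=0. \tag{16}$$

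Take $\varphi=\varphi_1(w)\varphi_2(u)$, with $\varphi_1$ in a countable family that is $C^2$-dense among the test functions supported in each ball. It follows that, for almost every $u$, the conditional law of $w$ satisfies the hypothesis of Lemma 6 on $\mathcal X$, with potential $\mathbf E+\langle u,\cdot\rangle$. So this law is $\pi_\theta(\cdot\mid t)$. In particular, the $\mathcal X_0$-component of $\mathbb E[w\mid u]$ is $-\nabla\log Z(u)$.

**Step 4: the tilt.** Apply (15) to $X=u$. By (3), $a=h\theta A^2Pw$ and $\zeta=-\theta\sqrt{2h}\,APv$. After division by $h\theta\epsilon^2$, the error is $O(h\epsilon^2+\sqrt h\,\epsilon)$. In the limit,

$$\mathbb E\big[\langle Qw,\nabla\varphi(u)\rangle+\theta\operatorname{tr}(Q\nabla^2\varphi(u))\big]=0. \tag{17}$$

By Step 3, we may replace $Qw$ by $-Q\nabla\log Z(u)$. Lemma 7 shows that Lemma 6 applies on $\mathcal X_0$ with potential $\theta^{-1}\log Z$. Hence $u$ has density proportional to $Z^{-1/\theta}$. This proves convergence in distribution.

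**Step 5: second moments.** Integrate (12), divide by $2h$, and use $\mathbb E\|(I-P)w\|^2\to0$. This gives

$$\limsup\mathbb E\langle w,\nabla\mathbf E(w)\rangle\le(K+\theta(K-1))d_w .$$

By Lemma 7, the right side is the expectation under $\pi_\theta$. So the nonnegative variables $\langle w,\nabla\mathbf E(w)\rangle+nb$ converge in law and, by Fatou's lemma, their expectations converge too. They are therefore uniformly integrable. They dominate $\mu\|w\|^2$, which gives 2-Wasserstein convergence.

For DULA, $z$ is constant, and it is zero before centering. Expanding the square in (2) gives, for small $h$,

$$\mathbb E[\|w'\|^2\mid w]\le(1-h\mu/2)\|w\|^2-h\langle w,Aw\rangle+Ch .$$

So (14) holds, and Step 3 with $\theta=0$ identifies the limit. ∎

## Proof of Theorem 3

We do not center the problem here. The constants $c,C>0$ do not depend on $\tau$ or $t$.

An integrable log-concave function decays exponentially, so $U(x)\ge c\|x\|-C$. Also $U\le C$ on the ball of radius 2. Hence $Z\le C$ near $t=0$, and $Z(t)\ge ce^{\|t\|/2}$ by Lemma 7. For each $\eta>0$, the integral $\int_{\mathcal T}Z^{-\eta}dt$ is therefore bounded above and below uniformly in $\tau$.

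Put $R(t)=\mathbb E_t\|x\|$. Borell's (1974) inequality states that a log-concave random vector $X$ satisfies $\mathbb E\|X\|^s\le C_s(\mathbb E\|X\|)^s$. Therefore

$$\mathbb E\|x\|^s\le C\int_{\mathcal T}Z(t)^{-1/\theta}R(t)^s\,dt. \tag{18}$$

**Part (a).** We first show that $R\le CZ$. Let $x_0=-t/\|t\|$, or $x_0=0$ if $t=0$. On the unit ball around $x_0$ we have $\langle t,x\rangle\le0$, so $\pi_\theta(x\mid t)\ge c/Z(t)$ there. For a unit vector $e$, the log-concave density of $\langle e,x\rangle$ is thus at least $c/Z(t)$ at the point $\langle e,x_0\rangle$. Lemma 8 gives $\mathbb E_t|\langle e,x\rangle|\le1+CZ(t)$. Summing over a basis and using $Z\ge c$ proves the claim.

Let $\eta=1+1/\theta-s>0$. By (18),

$$\mathbb E\|x\|^s\le C\int_{\mathcal T}Z^{-\eta}R\,dt\le C\,\mathbb E_{\pi_{1/\eta}}\|x\| .$$

Convexity gives $\langle x,\nabla U(x)\rangle\ge U(x)-U(0)\ge c\|x\|-C$. Identity (23) of Lemma 7, at temperature $1/\eta$, then bounds the last expectation uniformly in $\tau$.

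**Part (b), reduction.** Write $\sum_a\ell_a(x_a)=\psi(x)+O(1)$, where

$$\psi(x)=\max_{y\in\mathcal D}\langle-y,x\rangle$$

and $\mathcal D=\prod_a\mathcal D_a$ is a product of polytopes. Integrability gives $\psi(x)\asymp\|x\|$, so $0$ is interior to $\mathcal D$.

Replacing $\sum_a\ell_a$ by $\psi$ changes $Z$ and the joint density (4) by bounded factors. We make this replacement. It then suffices to bound $\mathbb E\|x\|^s$ from above, and to bound $\mathbb E\|\tilde w\|^s$ and $\inf_m\mathbb E\|\bar w-m\|^s$ from below.

Define

$$\delta(t)=\min_{x\ne0}\frac{\psi(x)+\langle t,x\rangle}{\psi(x)},\qquad\delta_-=\max\{-\delta,0\},\qquad\varrho=\frac1{\max\{\delta,1/\tau\}} .$$

The function $1-\delta$ is the gauge of $\mathcal D$. So the image of Lebesgue measure on $\mathcal T$ under $\delta$ is a multiple of $(1-\delta)^{\dim\mathcal T-1}d\delta$ on $(-\infty,1]$.

**Upper bound.** We claim that

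$$Z(t)\ge c\varrho\,e^{c\tau\delta_-},\qquad R(t)\le C\varrho\,(1+\tau\delta_-). \tag{19}$$

Let $e$ be a unit vector attaining the minimum in $\delta$. The set

$$\{re+y:\ \varrho\le r\le2\varrho,\ y\perp e,\ \|y\|\le1,\ \langle t,y\rangle\le0\}$$

has volume at least $c\varrho$. On it, the prior term is at most $C$, and

$$\psi(x)+\langle t,x\rangle\le r\delta\psi(e)+\psi(y)\le C-c\tau\delta_- .$$

This proves the first claim.

For the second, integration by parts gives $\mathbb E_t\langle x,\nabla U(x)+t\rangle=Kd_w$. Since $\langle x,\nabla\psi(x)\rangle=\psi(x)$ almost everywhere,

$$\delta\,\mathbb E_t\psi+cR^2/\tau^2\le Kd_w .$$

If $\delta\ge1/\tau$, this gives $R\le C/\delta$. Otherwise it gives $cR^2/\tau^2\le Kd_w+C\delta_-R$, so $R\le C\tau(1+\tau\delta_-)$.

Insert (19) in (18) and split the integral at $\delta=1/\tau$. For $\tau\ge2$,

$$\mathbb E\|x\|^s\le C\int_{1/\tau}^1\delta^{1/\theta-s}d\delta+C\tau^{s-1-1/\theta}\le C\,\Phi_s(\tau).$$

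**Lower bound.** The polytope $\mathcal D$ is defined by finitely many distinct inequalities $\langle f,t_a\rangle\le1$ with $f\ne0$. Since $K\ge3$, any two blocks of $t\in\mathcal T$ can be chosen freely. These functionals therefore remain distinct on $\mathcal T$. Rescaling a generic point gives $t^0\in\mathcal T\cap\mathcal D$ at which exactly one inequality is an equality, say $\langle f,t_1^0\rangle=1$.

Near $t^0$ we have $\delta=1-\langle f,t_1\rangle$. Moreover, $t+y\in\mathcal D$ whenever $\|y\|\le c$ and $\langle f,y_1\rangle\le\delta$. Let $x^\parallel$ be the coordinate of $x_1$ along $f$, and let $x^\perp$ collect all other coordinates of $x$. For a small fixed $\delta_0$ and $1/\tau\le\delta\le\delta_0$, maximizing $\langle-y,x\rangle$ over such $y$ gives

$$\psi(x)+\langle t,x\rangle\ge c\big(\delta|x^\parallel|+\|x^\perp\|\big).$$

Hence $Z(t)\le C/\delta$. By (19), also $\pi_\theta(x\mid t)\le C\delta e^{-c\|x^\perp\|}$.

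Let $\Lambda(x)$ be either $\langle f,\bar w\rangle$ or $\langle f,x_1-x_2\rangle$. Each has a nonzero coefficient on $x^\parallel$, so its conditional density is at most $C\delta$. Thus $\mathbb E_t|\Lambda-m|^s\ge c\delta^{-s}$ for every real $m$. Integrating over a neighborhood of $t^0$ gives, for large $\tau$,

$$\mathbb E|\Lambda-m|^s\ge c\int_{1/\tau}^{\delta_0}\delta^{1/\theta-s}d\delta\ge c\,\Phi_s(\tau).$$

Since $\|x_1-x_2\|\le2\|\tilde w\|$, both lower bounds follow. ∎

## Proof of Theorem 4

Center the problem, so that $g=Hw$. Let $T$ be the linear map (11) with $\xi=0$. The derivation of (13), with $b=\sigma=0$ and no noise, shows that $T$ contracts $V$. So the stationary law is unique, Gaussian and centered.

**Part (a).** Take the inner product of $w'-w=-(hH+D)w-\theta Bp+\xi$ with $w+w'$. By stationarity,

$$0=-2h\,\mathrm{Err}_{\rm GT}-\theta\,\mathbb E\langle p,B(w+w')\rangle+2hnd_w .$$

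Since $p'-Bw'=p-\Pi\xi$,

$$\mathbb E\langle p',p'-Bw'\rangle=\mathbb E\|p\|^2+\mathbb E\langle p,Bw'\rangle+2h\operatorname{tr}(\Pi-B).$$

The left side equals $\mathbb E\langle p,p-Bw\rangle$. Hence $\mathbb E\langle p,B(w+w')\rangle=-2h\operatorname{tr}(\Pi-B)$, and

$$\mathrm{Err}_{\rm GT}=nd_w+\theta\operatorname{tr}(\mathcal W_\beta\Pi).$$

For DULA, return to the original coordinates and put $F=H+A$. The stationary covariance of $w$ is $2F^{-1}(2I-hF)^{-1}$, so that of $\check w$ is $F^{-1}$. The mean of $\check w-\mathbf 1\otimes w^*$ is $F^{-1}(I-H\mathbf\Sigma^*)Hm$.

We have $\mathbf\Sigma^*H\mathbf\Sigma^*=\mathbf\Sigma^*$ and $F^{-1}H\mathbf\Sigma^*=\mathbf\Sigma^*$. Under the model, this mean is therefore centered with covariance $F^{-1}HF^{-1}-\mathbf\Sigma^*$. The second-moment matrix of $\check w-\mathbf 1\otimes w^*$, averaged over the data, is

$$M=2F^{-1}-F^{-1}AF^{-1}-\mathbf\Sigma^* .$$

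The Woodbury identity gives $A^{1/2}F^{-1}A^{1/2}=\Pi-N$. Consequently,

$$\operatorname{tr}(FM)=nd_w+\operatorname{tr}N,\qquad A^{1/2}MA^{1/2}=\Pi-N^2 .$$

The weight matrix in (7) is $F+\theta A\mathcal W_\beta$. So

$$\mathbb E_m[\mathrm{Err}_{\rm DULA}]=nd_w+\operatorname{tr}N+\theta\operatorname{tr}\big(\mathcal W_\beta(\Pi-N^2)\big),$$

which proves (8).

The eigenvalues of $N$ on $\operatorname{range}\Pi$ lie in $(0,1)$. Hence $\operatorname{tr}(\mathcal W_\beta N^2)\le\operatorname{tr}N^2<\operatorname{tr}N$, and (8) is positive for $\theta\le1$. Finally,

$$\Pi(I+A/\mu)^{-1}\preceq N\preceq\Pi(I+A/L)^{-1}.$$

Under Condition 2, both bounds converge to the projector onto $\mathcal X_0$, by Step 1 of the proof of Theorem 2. Also $0\le\operatorname{tr}(BN^2)\le\operatorname{tr}(BN)\le hLnd_w\to0$. This gives the stated limit.

**Part (b).** Let $\Delta$ be the forward difference in $k$. Eliminating $d_k$ from (1) gives

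$$\Delta^2w_k+(\Gamma+hH)\Delta w_k+\beta\gamma\mathcal L^2w_k=\sqrt{2h}\,(v_{k+1}-\mathcal W_\gamma v_k). \tag{20}$$

Let the matrices $Q_k$ solve the homogeneous equation with $Q_0=0$ and $Q_1=I$. The series $\sum_{k\ge1}Q_k\zeta^{k-1}$ is the inverse of a polynomial with symmetric matrix coefficients, so each $Q_k$ is symmetric.

Fix a vector $e$. Put $q_k=Q_ke$ for $k\ge0$ and $q_k=0$ for $k<0$. For $k\ge0$, this is the noiseless algorithm with gradient $Hw-e/h$, started at zero. It therefore converges geometrically to $q_\infty=\mathbf\Sigma^*e/h$, and $\mathcal Lq_\infty=0$.

By (20), the coefficient of $v_{-k-1}$ in $w_0$ is $\sqrt{2h}(Q_{k+1}-Q_k\mathcal W_\gamma)$. Thus

$$\langle e,w_0\rangle=\sqrt{2h}\sum_k\langle\Delta q_k+\gamma\mathcal Lq_k,\,v_{-k-1}\rangle .$$

For the midpoint, $q_k$ is replaced by $\check q_k=(q_k+q_{k+1})/2$. With sums over $k\in\mathbb Z$, define

$$S_0=\sum\|\Delta\check q_k\|^2,\qquad S_1=\sum\langle\Delta\check q_k,\mathcal L\Delta\check q_k\rangle,\qquad S_2=\sum\|\mathcal L\check q_k\|^2 .$$

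These sums are symmetric in $(\beta,\gamma)$. Telescoping $\langle\check q_k,\mathcal L\check q_k\rangle$ gives $2\sum\langle\Delta\check q_k,\mathcal L\check q_k\rangle=-S_1$. Therefore

$$\langle e,\Sigma_{\beta,\gamma}e\rangle=2h(S_0-\gamma S_1+\gamma^2S_2). \tag{21}$$

For all $k\in\mathbb Z$,

$$\Delta^2q_k+(\Gamma+hH)\Delta q_k+\beta\gamma\mathcal L^2q_k=e\,1_{\{k=-1\}} .$$

Pair this with $\check q_k-q_\infty$ and sum over $k$. Every square-summable sequence $y$ satisfies $\sum\langle y_k,\check y_k\rangle=\sum\langle y_{k+1},\check y_k\rangle=\sum\|\check y_k\|^2$. The four terms are then as follows.

- The first term gives $-S_0$, by summation by parts.
- The second telescopes to $-\frac12\langle q_\infty,hHq_\infty\rangle=-\frac12\langle e,q_\infty\rangle$.
- The third gives $\beta\gamma S_2$.
- The right side gives $-\langle e,q_\infty\rangle$.

Hence

$$2h(S_0-\beta\gamma S_2)=\langle e,\mathbf\Sigma^*e\rangle. \tag{22}$$

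Subtracting (22) from (21) yields

$$\gamma^{-1}\langle e,(\Sigma_{\beta,\gamma}-\mathbf\Sigma^*)e\rangle=2h\big((\beta+\gamma)S_2-S_1\big).$$

The right side is symmetric in $(\beta,\gamma)$, which proves (9). ∎

## Proof of Corollary 5

Take $e=\frac1n\mathbf 1\otimes e_0$ with $\|e_0\|=1$, and put $\nu=h\mu$. By (21) and (22),

$$\langle e,(\Sigma_{\beta,\gamma}-\mathbf\Sigma^*)e\rangle=(1+\theta)\big(2hS_0-\langle e_0,\Sigma^*e_0\rangle\big)-2h\gamma S_1 .$$

We compare $r_k=\Delta q_k$ with the response without communication, $y_k=(I-hH)^ke$. Both are zero for $k<0$. Write $\|\cdot\|_2$ for the $\ell^2$ norm in $k$. Summing a geometric series gives

$$2h\|\check y\|_2^2=\langle e,H^{-1}e\rangle=\langle e_0,(\Sigma^*+G)e_0\rangle .$$

The pair $(r_k,Bq_{k+1})$ is the orbit of $(e,0)$ under $T$. Each application of $T$ lowers $V$ by at least $\nu\|w\|^2$. So the first component of any orbit has squared $\ell^2$ norm at most $1/\nu$ times the initial value of $V$. In particular $\|r\|_2\le(n\nu)^{-1/2}$. The same bound holds for $\|y\|_2$ directly.

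The sequence $(y_k,0)$ fails to be an orbit by

$$T(y_k,0)-(y_{k+1},0)=\big(-Dy_k,\;B(y_{k+1}-Dy_k)\big).$$

The $V^{1/2}$-norm of this defect is at most $\frac54\|\Gamma y_k\|+\frac12\|\Gamma y_{k+1}\|$. Next,

$$\|(I-hH_i)^k-(I-hH_j)^k\|\le k(1-\nu)^{k-1}\|hH_i-hH_j\|,$$

so $\|\Gamma y_k\|\le\langle y_k,\Gamma y_k\rangle^{1/2}\le k(1-\nu)^{k-1}\chi/\sqrt n$. These bounds sum to $\chi/(\nu^2\sqrt n)$. Adding up the orbits of the defects gives

$$\|r-y\|_2\le2\chi\nu^{-5/2}n^{-1/2}.$$

Taking midpoints does not increase $\ell^2$ norms. Hence

$$\big|S_0-\|\check y\|_2^2\big|\le\frac{4\chi}{n\nu^3},\qquad0\le\gamma S_1\le\|r\|_2\|\Gamma r\|_2\le\frac{2\chi}{n\nu^3},$$

and (10) follows. For $\gamma=0$, we have $r_k=(I-B-hH)^ke$ and the variance is $2hS_0$. The same estimates then apply with $V=\|w\|^2$. ∎

## Useful Lemmas

**Lemma 6** *On a Euclidean space, let $Q\succ0$, and let $f$ have a Lipschitz gradient with $e^{-f}$ integrable. Suppose a probability measure $\nu$ satisfies*

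$$\int\big(\operatorname{tr}(Q\nabla^2\varphi)-\langle Q\nabla f,\nabla\varphi\rangle\big)\,d\nu=0\quad\text{for all }\varphi\in C_c^\infty .$$

*Then $\nu\propto e^{-f}$.*

*Proof.* By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability measure that annihilates this generator on $C_c^\infty$ is the marginal of a stationary solution of its martingale problem. The drift is Lipschitz, so that problem is well posed, and $\nu$ is invariant for $dX=-Q\nabla f(X)\,dt+\sqrt{2Q}\,dW$. By Girsanov's theorem, the transition laws are equivalent to Lebesgue measure, so there is at most one invariant law. Integration by parts shows that the law proportional to $e^{-f}$ also satisfies the hypothesis. ∎

**Lemma 7** *Under Assumptions 1 and 3, $Z(t)\ge ce^{\|t\|/2}$, where $c$ depends only on $Kd_w$ and on an upper bound for $U$ on the ball of radius 2. The gradient $\nabla\log Z(t)=-\mathbb E_tx$ is Lipschitz. For every $\theta>0$,*

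$$\mathbb E_{\pi_\theta}\langle x,\nabla U(x)\rangle=\big(K+\theta(K-1)\big)d_w. \tag{23}$$

*Proof.* For the first claim, integrate over the ball of radius $1/2$ around $-t/\|t\|$, or around $0$ if $t=0$.

For the second, let $X,X'$ be independent with law $\pi_\theta(\cdot\mid t)$. Integration by parts and Assumption 3 give

$$2Kd_w=\mathbb E\langle X-X',\nabla U(X)-\nabla U(X')\rangle\ge2\mu\operatorname{tr}\operatorname{Cov}(X)-nb .$$

So $\nabla^2\log Z=\operatorname{Cov}(X)$ is bounded.

Finally, integration by parts in $x$ gives $\mathbb E_t\langle x,\nabla U\rangle=Kd_w+\langle t,\nabla\log Z(t)\rangle$. Integration by parts in $t\in\mathcal T$ gives $\mathbb E\langle t,\nabla\log Z(t)\rangle=\theta\dim\mathcal T$. Together these prove (23). ∎

**Lemma 8** *If a real random variable $Y$ has a log-concave density $\phi$, then $\phi(y)\,\mathbb E|Y-y|\le1$ for every $y$.*

*Proof.* Assume $\phi(y)>0$, and let $m_\pm=\int_0^\infty\phi(y\pm r)\,dr$. When $m_\pm>0$, compare $\phi(y\pm r)$ with $\phi(y)e^{-r\phi(y)/m_\pm}$. The two functions have the same value at $r=0$ and the same integral. The logarithm of their ratio is concave, so their difference changes sign at most once, from positive to negative. Hence $\int_0^\infty r\,\phi(y\pm r)\,dr\le m_\pm^2/\phi(y)$. The claim follows from $m_+^2+m_-^2\le1$. ∎
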